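# Algorithmic Minimal Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic statistics, a minimal sufficient statistic keeps everything the data say about the parameter, and it is a function of every other statistic that does so. We prove that such a statistic exists for individual objects, with no probability distribution assumed. Let $x$ be any string, and let $\theta$ be any string or infinite sequence. Call a statistic $s$ $\varepsilon$-sufficient if $K(s\mid x)\le\varepsilon$ and if, once $s$ is known, $\theta$ shortens the description of $x$ by at most $\varepsilon$ bits. Suppose some $\varepsilon$-sufficient statistic has length at most $n$, where $\log n\le\varepsilon\le n$. Then there is an $O(\sqrt{n\varepsilon})$-sufficient statistic that can be computed from *every* $\varepsilon$-sufficient statistic with $O(\sqrt{n\varepsilon})$ extra bits. This bound is optimal up to a constant factor. It does not depend on the lengths of $x$ and $\theta$, and it also holds for non-stochastic data. With a weaker bound, the result extends to arbitrary families of parameters. For repeated finite experiments, the algorithmic statistic agrees with the classical one up to a sublinear number of bits.

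**Index Terms.** Algorithmic statistics; common information; foundations of statistics; Kolmogorov complexity; minimal sufficient statistic; non-stochastic objects.

## I. Introduction

A summary of a data sample should keep what the sample says about the quantity under study, and it should keep nothing else. In probabilistic statistics both demands are met by the minimal sufficient statistic, whose existence is a theorem about families of distributions. We ask whether they can be met when all we have is one data sample and one value of the parameter. We show that they can, and we determine the accuracy with which this is possible.

**Probabilistic Statistics:** A function of the data is *sufficient* if the conditional distribution of the data, given its value, does not depend on the parameter [2]. It is *minimal* if, in addition, it is a function of every sufficient statistic. Lehmann and Scheffé [3] and Bahadur [4] proved that minimal sufficient statistics exist under broad conditions. Minimality means more than being short. It says that the relevant part of the data is a definite object, which every adequate summary must contain.

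**Algorithmic Statistics:** Following a proposal of Kolmogorov, Gács, Tromp, and Vitányi [1] developed sufficiency for an individual string $x$. Their first notion involves no parameter. A finite set containing $x$ is sufficient if it gives an optimal two-part code for $x$, and it is minimal if it is a simplest such set. They found that minimal statistics of this kind can be read off from an enumeration of all strings of bounded complexity. Their explicit construction turned out to contain only information about the halting problem, whatever the data may be [6], [7], [9].

In [1, Section VI] they introduced a second notion. A statistic is *$\theta$-sufficient* if it has the same algorithmic mutual information with the parameter $\theta$ as the data have. They showed that this notion corresponds to probabilistic sufficiency, but they did not treat minimality for it. The natural question is whether some $\theta$-sufficient statistic is simple given all the others.

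There are reasons for doubt. Mutual information cannot in general be extracted as a string [11]. Two strings need not have a greatest common part [12]. The classical construction identifies samples with proportional likelihoods, and an arbitrarily small perturbation can destroy these identifications. Finally, an individual pair $(x,\theta)$ need not be typical for any simple distribution.

**Background and Related Work:** The parameter-free theory is surveyed in [7]. Vereshchagin [8] restricted it to "strong" statistics, defined by total programs, and obtained uniqueness results when a minimal one exists; see also [7, Section 7.5]. Grünwald and Vitányi [10] continued the comparison with probabilistic sufficiency.

The closest results concern two sufficient statistics $s$ and $t$. For random variables and exact sufficiency, the double Markov lemma gives a common function of $s$ and $t$ that is still sufficient; see [14, Lemma 1]. For strings, a theorem of Romashchenko [13] gives such a common part under the additional hypothesis that $s$ and $t$ are independent given $\theta$. Without that hypothesis, Kaced and Romashchenko [14] used inequalities of Matúš [15] to prove, with a square-root error, some inequalities that a common sufficient part would imply. Their argument does not produce the part itself. To our knowledge its existence was not known, even for two statistics.

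We use several known ideas. Our objective function is a variant of the information bottleneck [19]. Replacing a string by an independent copy goes back to the method of Zhang and Yeung [17] and its algorithmic versions [13], [16]. Applying this step to one sufficient statistic after another resembles the iterated conditional expectations of Burkholder [5]. Replacing a randomized description by a codeword is the method of Ahlswede and Körner [18]; related results for stochastic tuples of strings are in [16].

**Outline of this Work:** Section II collects facts about complexity, and Section III defines sufficiency and minimality for an individual parameter. The main result, Theorem IV.1, says that a minimal sufficient statistic exists with accuracy $O(\sqrt{n\varepsilon})$. Here $n$ bounds the length of *one* $\varepsilon$-sufficient statistic. The data and the other statistics may be arbitrarily long, and the parameter may be a real number, the infinite continuation of the data, or the halting sequence.

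Independence of the data length matters. For $N$ coin tosses, the whole statistic has about $\frac12\log N$ bits, so an error term $O(\log N)$ would leave nothing to prove.

The proof first finds a randomized statistic and then removes the randomness. The second step uses the models of [1]. Since they consist of halting information, they are linearly ordered by information content. This lets all sufficient statistics agree on one codebook.

Section V shows that the accuracy is optimal. Section VI shows that the algorithmic and probabilistic minimal sufficient statistics agree for repeated experiments.

## II. Kolmogorov Complexity

We use prefix complexity; see [20]. A *condition* is a finite tuple of strings and infinite binary sequences, the latter supplied as oracles. We write $K(a\mid\alpha)$ for the complexity of a string $a$ given a condition $\alpha$, and $l(a)$ for the length of $a$. The first shortest program for $a$ to halt is denoted by $a^*$. It can be computed from $a$ and $K(a)$, and $K(a^*)=l(a^*)+O(1)$. Logarithms are binary.

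**Notation II.1.** Throughout, $n\ge2$ is a size parameter, and a string is *short* if its complexity is $O(n)$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on the reference machine. A short string $a$ and its program $a^*$ are interchangeable at a cost of $O(\log n)$ bits.

### A. Additivity and Information

The additivity theorem [20], [21] holds uniformly in the condition:
$$K(a,b\mid\alpha)=K(a\mid\alpha)+K(b\mid a,K(a\mid\alpha),\alpha)+O(1).\tag{II.1}$$
Hence, for short $a$ and an arbitrary string $b$,
$$K(a,b\mid\alpha)=K(a\mid\alpha)+K(b\mid a,\alpha)+O(\log n).\tag{II.2}$$
The *information in $\theta$ about $a$, given $\alpha$*, is
$$I(\theta:a\mid\alpha)=K(a\mid\alpha)-K(a\mid\theta,\alpha).$$
It is nonnegative up to a constant. For finite $\theta$, the symmetric mutual information of [1] is $I(\theta^*:a)$ in this notation.

For short $a$, two applications of (II.2) give
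$$I(\theta:a,b\mid\alpha)=I(\theta:a\mid\alpha)+I(\theta:b\mid a,\alpha)+O(\log n).\tag{II.3}$$
Under every condition, the complexity of $(a,b)$ exceeds that of $b$ by an amount between $-O(1)$ and $K(a\mid b)+O(1)$. Therefore, for all strings $a,b$,
$$|I(\theta:a,b\mid\alpha)-I(\theta:b\mid\alpha)|\le K(a\mid b)+O(1).\tag{II.4}$$

**Lemma II.2.** *Let $Q$ be a set of strings of length $O(n)$ that is enumerable from $\alpha$ with $O(\log n)$ extra bits, and let $a\in Q$. Then $\log|Q|\ge K(a\mid\alpha)-O(\log n)$. Moreover, for every condition $\beta$ some $a'\in Q$ satisfies*
$$K(a'\mid\beta)\ge K(a\mid\alpha)-O(\log n).$$

*Proof.* For the first claim, describe $a$ by its position in the enumeration. For the second, the Kraft inequality gives an $a'\in Q$ with $K(a'\mid\beta)\ge\log|Q|$. ∎

### B. Nested Explicit Models

The next lemma is a form of the explicit near-sufficient statistic of [1, Section III]; compare [7, Section 4]. We include a proof in which all the models are described by prefixes of one string.

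**Lemma II.3.** *For every $n$ there is a string $\Omega$ of length $O(n)$ with the following property. For every pair $z$ of strings of length at most $n$, there are a prefix $\omega$ of $\Omega$ and a set $B\ni z$ of such pairs for which:*

1. *$K(\omega\mid z)=O(\log n)$;*
2. *the complete list of $B$ can be computed from $\omega$ with $O(\log n)$ extra bits;*
3. *$K(z\mid\omega)\ge\log|B|-O(\log n)$.*

*Proof.* Let $k_0=O(n)$ bound the complexities of these pairs. Enumerate the halting programs of length at most $k_0$. Starting at $0$, give them consecutive half-open intervals, the interval of $p$ having length $2^{-l(p)}$. Together they fill $[0,0.\Omega)$ for a string $\Omega$ of length $k_0$. This interval is also partitioned by the intervals
$$J_\omega=[\,0.\omega-2^{-l(\omega)},\ 0.\omega\,),$$
where $\omega$ runs through the prefixes of $\Omega$ that end in $1$.

Put $k=K(z)$, and choose $\omega$ so that $J_\omega$ contains the left end of the interval of $z^*$. We can find $\omega$ from $z,k,k_0,l(\omega)$, which proves item 1.

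Let $B$ consist of the pairs output by programs of length $k$ whose left ends lie in $J_\omega$. To list $B$, run the enumeration until the total length reaches $0.\omega$. This proves item 2.

The interval of $z^*$ starts in $J_\omega$ and ends before $0.\omega+2^{-l(\omega)}$, so $l(\omega)\le k$. The left ends in question are at least $2^{-k}$ apart, so $|B|\le2^{k-l(\omega)}$. Since $k\le l(\omega)+K(z\mid\omega)+O(\log n)$, item 3 follows. ∎

## III. Sufficient Statistic for a Parameter

As in [1], a *statistic* is a shortest program, that is, a string of the form $z^*$. The only use we make of this convention is that a statistic $s$ satisfies $K(s)=l(s)+O(1)$.

**Definition III.1.** Let $x$ be a string, and let $\theta$ be a string or an infinite sequence. A statistic $s$ is *$\varepsilon$-sufficient for $\theta$ in $x$* if
$$K(s\mid x)\le\varepsilon,\qquad I(\theta:x\mid s)\le\varepsilon.$$
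A statistic $u$ is *$(\varepsilon,\delta)$-minimal* if it is $\delta$-sufficient and $K(u\mid s)\le\delta$ for every $\varepsilon$-sufficient statistic $s$.

The first inequality says that $s$ is obtained from the data. The second is Fisher's criterion for individual objects: given the statistic, the parameter is of no further help in describing the data. For short statistics this is the same as preserving information.

**Lemma III.2.** *For short $a$ and arbitrary $x$,*
$$I(\theta:x\mid a)=I(\theta:x)-I(\theta:a)+O(K(a\mid x)+\log n).$$

*Proof.* Evaluate $I(\theta:a,x)$ by (II.3) and by (II.4). ∎

The definition includes the $\theta$-sufficiency of [1], where data and parameter are also given by their shortest programs.

**Lemma III.3.** *Let $\theta$ be finite.*

1. *If $K(z\mid x^*)\le\varepsilon$ and $I(\theta^*:z)\ge I(\theta^*:x)-\varepsilon$, then $z^*$ is $(2\varepsilon+O(1))$-sufficient for $\theta^*$ in $x^*$.*
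2. *If a short statistic $u$ is $\delta$-sufficient for $\theta^*$ in $x^*$, then $I(\theta^*:u)\ge I(\theta^*:x)-O(\delta+\log n)$.*

*Proof.* The directed triangle inequality of [1] states that $K(b\mid c^*)\le K(a\mid c^*)+K(b\mid a^*)+O(1)$. With $b=a^*$ it gives $K(a^*\mid c^*)=K(a\mid c^*)+O(1)$. Thus $K(z^*\mid x^*)\le\varepsilon+O(1)$. Up to additive constants,
$$K(x^*\mid z^*)=K(x,z)-K(z)\le K(x)-K(z)+\varepsilon,$$
$$K(x^*\mid z^*,\theta^*)\ge K(x\mid\theta^*)-K(z\mid\theta^*).$$
Subtraction proves item 1. Item 2 follows from Lemma III.2, because $I(\theta^*:x^*)=I(\theta^*:x)+O(1)$. ∎

**Example III.4.** Toss a coin $N=4^m$ times, with an arbitrary real bias $\theta\in[\frac14,\frac34]$. Let $x$ be the outcome, $P_\theta(x)$ its probability, and $f$ its frequency of ones. With probability tending to $1$,
$$|f-\theta|\le m2^{-m},\qquad K(x\mid\theta)\ge-\log P_\theta(x)-\log m.$$
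Assume these inequalities, and let $a$ be $f$ rounded to $m$ binary places. Then $K(a\mid x)$ and $K(a\mid\theta)$ are $O(\log m)$. Also
$$-\log P_a(x)\le-\log P_f(x)+O(1)\le-\log P_\theta(x)+O(1).$$
Hence $K(x\mid a)\le K(x\mid a,\theta)+O(\log m)$, and $a^*$ is $O(\log m)$-sufficient. For every $\varepsilon$-sufficient $s$, (II.3) and (II.4) give
$$K(a\mid s)\le I(\theta:a\mid s)+O(\log m)\le\varepsilon+O(\log m).$$
So the minimal sufficient statistic is the maximum likelihood estimate, rounded to its $\frac12\log N$ significant places. ◇

This example is easy because the statistic is simple given the parameter as well as given the data. In general no sufficient statistic has that property [11].

## IV. Minimal Sufficient Statistic

**Theorem IV.1.** *There is a constant $C$ with the following property. Let $x$ be a string, let $\theta$ be a string or an infinite sequence, and let $n\ge2$ and $\varepsilon$ be integers with $\log n\le\varepsilon\le n$. If there is an $\varepsilon$-sufficient statistic of length at most $n$, then there is an $(\varepsilon,C\sqrt{n\varepsilon})$-minimal statistic.*

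The statistic $x^*$ is always $O(\log K(x))$-sufficient. Hence the theorem applies to every $x$ and $\theta$.

We fix the following notation for the proof. Put $\delta=\sqrt{n\varepsilon}$, so that $\log n\le\varepsilon\le\delta\le n$. Let $Z$ be the set of strings of length at most $n$. Let $T$ be the set of all $\varepsilon$-sufficient statistics, and fix $s_0\in T\cap Z$. The Kraft inequality gives $|T|\le2^\varepsilon$, and Lemma III.2 gives
$$I(\theta:s_0)=I(\theta:x)+O(\varepsilon).\tag{IV.1}$$

Let $G$ be the condition consisting of $x,\theta,n,\varepsilon$, the string $\Omega$ of Lemma II.3, and the list of all pairs $(s,K(x\mid s,\theta))$ with $s\in T$. Given $G$, an entry of this list or a prefix of $\Omega$ can be specified in $O(\varepsilon)$ bits. Therefore
$$K(a\mid G)\le K(a\mid\alpha)+O(\varepsilon)\tag{IV.2}$$
whenever $\alpha$ is formed from $x$, $\theta$, and a bounded number of such items.

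### A. A Randomized Statistic

For $v\in Z$ define
$$d(v)=K(v\mid x)-K(v\mid G)\ge-O(1).$$
If $d(v)$ is small, then $v$ behaves like the output of a randomized procedure applied to $x$. It may be complex given $x$, but the rest of $G$ does not help to describe it. Such a string has little to add to a sufficient statistic.

**Lemma IV.2.** *For all $v\in Z$ and $s\in T$ we have $I(\theta:v\mid s)\le d(v)+O(\varepsilon)$.*

*Proof.* We have $K(v,x\mid s)\le K(x\mid s)+K(v\mid x)+O(1)$. On the other hand, (II.1) and (IV.2) give
$$K(v,x\mid s,\theta)\ge K(x\mid s,\theta)+K(v\mid G)-O(\varepsilon).$$
Since $s$ is sufficient, subtraction gives $I(\theta:v,x\mid s)\le d(v)+O(\varepsilon)$. Now apply (II.3). ∎

We next find a string that retains the information about $\theta$, and that each sufficient statistic describes almost as well as all of $G$ does.

**Lemma IV.3.** *There is a $v\in Z$ such that*
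$$I(\theta:v)\ge I(\theta:x)-O(\delta),\tag{IV.3}$$
$$K(v\mid s)\le K(v\mid G)+O(\delta)\quad\text{for every }s\in T.\tag{IV.4}$$

*Proof.* For $v\in Z$ put
$$\rho(v)=I(\theta:x)-I(\theta:v)+2d(v).$$
By (II.3), (IV.1), and Lemma IV.2,
$$I(\theta:v)\le I(\theta:s_0)+I(\theta:v\mid s_0)+O(\log n)\le I(\theta:x)+d(v)+O(\varepsilon).$$
Hence $d(v)\le\rho(v)+O(\varepsilon)$.

Let $\lambda=\sqrt{n/\varepsilon}$, so that $\lambda\varepsilon=n/\lambda=\delta$. Choose $v\in Z$ to minimize
$$\Phi(v)=K(v)-K(v\mid G)+\lambda\rho(v).$$
Since $\rho(s_0)=O(\varepsilon)$, we have $\Phi(v)\le\Phi(s_0)\le O(n)$. Thus $\rho(v)\le O(\delta)$. This proves (IV.3), and it also gives $d(v)=O(\delta)$.

Fix $s\in T$. We compare $v$ with a copy of it chosen using $s$ and $\theta$. Let $Q$ be the set of $w\in Z$ with
$$K(w)\le K(v),\qquad K(w\mid\theta)\le K(v\mid\theta),$$
$$K(w\mid s)\le K(v\mid s),\qquad K(s\mid w)\le K(s\mid v).$$
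The first three bounds are $O(n)$, and the fourth is within $O(n)$ of $l(s)$. So $Q$ is enumerable from $(s,\theta)$ with $O(\log n)$ extra bits. Since $v\in Q$, Lemma II.2 gives a $w\in Q$ with
$$K(w\mid G)\ge K(v\mid s,\theta)-O(\log n).\tag{IV.5}$$

Put $\gamma=K(v\mid s)-K(w\mid s)\ge0$. Because $K(s)=l(s)+O(1)$, additivity gives, for every $a\in Z$,
$$K(a)-K(a\mid s)=K(s)-K(s\mid a)+O(\log n).$$
The fourth condition defining $Q$ therefore implies $K(w)\ge K(v)-\gamma-O(\log n)$. Together with the second condition, this gives
$$I(\theta:w)\ge I(\theta:v)-\gamma-O(\log n).$$
Next, $K(w\mid x)\le K(w\mid s)+O(\varepsilon)$. By (IV.5) and Lemma IV.2,
$$d(w)\le I(\theta:v\mid s)-\gamma+O(\varepsilon)\le d(v)-\gamma+O(\varepsilon).$$
The last two displays show that $\rho(w)\le\rho(v)+O(\varepsilon)$. Using $K(w)\le K(v)$ and (IV.5), we obtain
$$\Phi(w)\le K(v)-K(v\mid s,\theta)+\lambda\rho(v)+O(\delta).$$
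But $\Phi(v)\le\Phi(w)$, so $K(v\mid s,\theta)\le K(v\mid G)+O(\delta)$. By Lemma IV.2, removing $\theta$ from the condition costs at most $d(v)+O(\varepsilon)=O(\delta)$. This proves (IV.4). ∎

Fix this $v$, and put
$$b=\max_{s\in T}K(v\mid s)\le K(v\mid G)+O(\delta).\tag{IV.6}$$
Roughly speaking, $v$ contains $b$ bits of noise. It remains to remove them in a way that every $s\in T$ can reproduce.

### B. A Common Explicit Model

The sets defined by upper bounds on complexity are only enumerable, and a codebook chosen in advance may miss them. We need a completely listed model from which to choose the codebook, and it must be available to every sufficient statistic.

**Lemma IV.4.** *There are a string $y\in Z$, a prefix $\omega$ of $\Omega$, and a set $\Gamma\subseteq Z\times Z$ containing $(y,v)$, whose complete list is computable from $\omega$ with $O(\log n)$ extra bits, such that the following hold. Write $W_t=\{w:(t,w)\in\Gamma\}$.*

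1. *$K(\omega\mid s)=O(\delta)$ for every $s\in T$.*
2. *$K(v\mid y,G)\ge b-O(\delta)$.*
3. *$|W_t|\le2^{b+O(\log n)}$ for every $t\in Z$.*
4. *$K(w\mid\omega)\ge K(v\mid\omega)-b-O(\log n)$ for every $w\in W_y$.*

*Proof.* Fix $s\in T$. By (II.2), (IV.2), and (IV.6),
$$K(s_0\mid s)-K(s_0\mid s,v)=K(v\mid s)-K(v\mid s,s_0)+O(\log n)\le O(\delta).$$
The set
$$\{t\in Z:\ K(t\mid s)\le K(s_0\mid s),\ \ K(v\mid t)\le b\}$$
contains $s_0$ and is enumerable from $(s,v)$ with $O(\log n)$ extra bits. By Lemma II.2 it contains a string $t_s$ with $K(t_s\mid v,G)\ge K(s_0\mid s)-O(\delta)$. Consequently,
$$\begin{aligned}K(t_s,v\mid G)&\ge b+K(s_0\mid s)-O(\delta),\\ K(t_s,v\mid s)&\le b+K(s_0\mid s)+O(1).\end{aligned}\tag{IV.7}$$
Since $K(t_s\mid G)\le K(s_0\mid s)+O(\varepsilon)$, the first line gives
$$K(v\mid t_s,G)\ge b-O(\delta).\tag{IV.8}$$

Let $\omega_s$ be the prefix that Lemma II.3 assigns to $(t_s,v)$. It has complexity $O(\log n)$ given this pair. By (II.2), (IV.2), and (IV.7),
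$$\begin{aligned}K(\omega_s\mid s)&\le K(t_s,v\mid s)-K(t_s,v\mid\omega_s,s)+O(\log n)\\&\le K(t_s,v\mid s)-K(t_s,v\mid G)+O(\varepsilon)\le O(\delta).\end{aligned}$$

Now choose $s\in T$ for which $\omega_s$ is shortest, and put $\omega=\omega_s$ and $y=t_s$. Then $\omega$ is a prefix of every $\omega_{s'}$, which proves item 1. Item 2 is (IV.8).

Let $B$ be the set that Lemma II.3 assigns to $(y,v)$, viewed as a bipartite graph. Let $i$ and $j$ be the integer parts of the logarithms of the degrees of $y$ and $v$, respectively. At most $|B|2^{-i}$ left vertices have degree at least $2^i$, so $K(y\mid\omega)\le\log|B|-i+O(\log n)$. The same reasoning applies to $v$. By item 3 of Lemma II.3, and since $K(v\mid y)\le b$,
$$i\le K(y,v\mid\omega)-K(y\mid\omega)+O(\log n)\le b+O(\log n),$$
$$j\le K(y,v\mid\omega)-K(v\mid\omega)+O(\log n)\le K(y\mid\omega)+b-K(v\mid\omega)+O(\log n).$$

Let $\Gamma$ consist of the edges of $B$ whose left end has degree less than $2^{i+1}$ and whose right end has degree less than $2^{j+1}$. The bound on $i$ proves item 3. If $w\in W_y$, we can describe $y$ as a neighbor of $w$, so
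$$K(y\mid\omega)\le K(w\mid\omega)+j+O(\log n).$$
The bound on $j$ now proves item 4. ∎

### C. A Codebook for All Parameters

The codebook has to be chosen without knowledge of $\theta$, and an oracle can single out any subset of $Z$. The point of the next lemma is that its last item holds for *every* set $E$, even one that avoids the codebook $R$.

**Lemma IV.5.** *Let $h\ge1$ and $0<D\le N$. Let $\mathcal V$ be a family of at most $2^h$ subsets of a finite set $Z$, each of size at most $N$. There is a set $R\subseteq Z$ such that:*

1. *$|V\cap R|\le144h^2N/D$ for every $V\in\mathcal V$;*
2. *every $V\in\mathcal V$ with $|V|\ge D$ meets $R$;*
3. *if $E\subseteq Z$, and distinct $V_1,\dots,V_k\in\mathcal V$ each contain at least $D$ points of $E$ and have pairwise disjoint intersections with $R$, then $k\le2|E|/D$.*

*Proof.* Put $p=48h^2/D$. If $p\ge1$, then $R=Z$ works. Otherwise, include each point in $R$ independently with probability $p$.

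The expectation of $2^{|V\cap R|}$ is at most $e^{pN}$. So item 1 fails with probability at most $2^h(e/8)^{pN}$, where $pN\ge48h^2$. Item 2 fails with probability at most $2^he^{-48h^2}$.

For $F\subseteq\mathcal V$, let $M(F)$ be the set of points that lie in at least two members of $F$. The probability that $R$ misses $M(F)$ for some $F$ with $|M(F)|>4h|F|/p$ is at most
$$\sum_{f\ge1}2^{hf}e^{-4hf}<\tfrac1{20}.$$
Hence we can fix an $R$ that satisfies items 1 and 2 and for which
$$M(F)\cap R=\emptyset\quad\text{implies}\quad|M(F)|\le4h|F|/p.\tag{IV.9}$$

Let $V_1,\dots,V_k$ be as in item 3. Then $M(F)\cap R=\emptyset$ for every subfamily $F$ of them. For an integer $m\ge2$, let $A_m$ be the set of points that lie in at least $m$ of the $V_i$. Form $F$ by keeping each $V_i$ independently with probability $1/m$. A point of $A_m$ belongs to $M(F)$ with probability at least
$$\binom m2m^{-2}\Big(1-\frac1m\Big)^{m-2}=\frac12\Big(1-\frac1m\Big)^{m-1}\ge\frac16.$$
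Taking expectations in (IV.9) gives $|A_m|\le24hk/(pm)$. Since $\ln k\le h$,
$$kD\le\sum_{i=1}^k|V_i\cap E|\le|E|+\sum_{m=2}^k|A_m|\le|E|+\frac{24h^2k}{p}=|E|+\frac{kD}2.$$
This proves item 3. ∎

### D. Removing the Randomness

*Proof of Theorem IV.1.* Take $y,\omega,\Gamma$ from Lemma IV.4, and define
$$E=\{w\in Z:K(w\mid\theta,\omega)\le K(v\mid\theta,\omega)\},$$
$$E_s=\{w\in Z:K(w\mid s)\le b\}\qquad(s\in T).$$
The set
$$H=W_y\cap E\cap\bigcap_{s\in T}E_s$$
contains $v$ and is enumerable from $(y,G)$ with $O(\log n)$ extra bits. By Lemma II.2 and item 2 of Lemma IV.4, $|H|\ge2^{b-O(\delta)}$.

Let $2D$ be the largest power of two not exceeding $|H|$. Let $N$ be the least power of two that is at least $2^b$ and at least every $|W_t|$. Then
$$D\ge2^{b-O(\delta)},\qquad 1\le N/D\le2^{O(\delta)}.$$

*Step 1: Replace each $E_s$ by a union of sets $W_t$.* Given $s$ and $\Gamma$, enumerate $E_s$ and maintain a set $U_s$, initially empty. Whenever some $W_t$ contains at least $2^{-\varepsilon}D$ enumerated points of $E_s$ outside $U_s$, add the first such $W_t$ to $U_s$.

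Since $|E_s|\le N$, there are at most $q=2^\varepsilon N/D$ additions. For the final value of $U_s$ we have
$$|(W_y\cap E_s)\setminus U_s|<2^{-\varepsilon}D.$$
There are at most $2^\varepsilon$ statistics in $T$, and $|H|\ge2D$. Therefore the set
$$V_0=W_y\cap\bigcap_{s\in T}U_s$$
contains at least $D$ points of $E$.

*Step 2: Choose the codebook.* Let $\mathcal V$ be the family of all sets $W_t\cap U_1\cap\dots\cap U_m$, where $0\le m\le2^\varepsilon$ and each $U_i$ is a union of at most $q$ sets of the form $W_{t'}$. This family contains $V_0$ and every $W_t$.

A member of $\mathcal V$ is specified by at most $1+2^\varepsilon q$ strings from $Z$, with separators. So $|\mathcal V|\le2^h$ for a power of two $h=2^{O(\delta)}$. Let $R$ be the first set, found by exhaustive search, that satisfies Lemma IV.5. It is computable from $\omega$ with $O(\log n)$ extra bits, and it meets each member of $\mathcal V$ in at most $2^{O(\delta)}$ points.

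*Step 3: Choose the codeword.* Given $\theta$ and $\omega$, enumerate $E$ and maintain a list $L$, initially empty. Whenever some $V\in\mathcal V$ contains at least $D$ enumerated points of $E$ and misses $L$, take the first such $V$ and append all of $V\cap R$ to $L$.

The appended sets are pairwise disjoint, and they are nonempty by item 2 of Lemma IV.5. By item 3 there are at most $2|E|/D$ of them. Thus
$$\log|L|\le K(v\mid\theta,\omega)-b+O(\delta).$$
The final list meets $V_0$, since otherwise another addition would take place. Choose $w\in L\cap V_0$, and let $u=(w,\omega)^*$.

*Step 4: $u$ is simple given every sufficient statistic.* Let $s\in T$. The string $w$ lies in $U_s\cap R$. This set is enumerable from $(s,\omega)$ with $O(\log n)$ extra bits, and it has at most $q\,2^{O(\delta)}=2^{O(\delta)}$ elements. Hence $K(w\mid s,\omega)=O(\delta)$. By item 1 of Lemma IV.4,
$$K(u\mid s)=O(\delta).$$
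In particular, $K(u\mid x)\le K(s_0\mid x)+K(u\mid s_0)+O(1)=O(\delta)$.

*Step 5: $u$ is sufficient.* Describing $w$ by its position in $L$ gives
$$K(w\mid\theta,\omega)\le K(v\mid\theta,\omega)-b+O(\delta).$$
Since $w\in W_y$, item 4 of Lemma IV.4 gives
$$K(w\mid\omega)\ge K(v\mid\omega)-b-O(\log n).$$
Subtraction yields $I(\theta:w\mid\omega)\ge I(\theta:v\mid\omega)-O(\delta)$. Add $I(\theta:\omega)$ to both sides, and use (II.3) and (IV.3):
$$I(\theta:u)\ge I(\theta:v,\omega)-O(\delta)\ge I(\theta:v)-O(\delta)\ge I(\theta:x)-O(\delta).$$
By Lemma III.2, $I(\theta:x\mid u)=O(\delta)$. ∎

### E. Consequences

Throughout this subsection $\log n\le\varepsilon\le n$. We first state the theorem in the terms of [1]. For finite $\theta$, call a string $z$ *$\theta$-sufficient with deficiency $\varepsilon$* if $K(z\mid x^*)\le\varepsilon$ and $I(\theta^*:z)\ge I(\theta^*:x)-\varepsilon$.

**Corollary IV.6.** *Suppose some string of complexity at most $n$ is $\theta$-sufficient with deficiency $\varepsilon$. Then there is a string $u$, $\theta$-sufficient with deficiency $O(\sqrt{n\varepsilon})$, such that $K(u\mid z^*)=O(\sqrt{n\varepsilon})$ for every $z$ that is $\theta$-sufficient with deficiency $\varepsilon$.*

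*Proof.* Apply Theorem IV.1 to $x^*$ and $\theta^*$, with $n$ and $\varepsilon$ multiplied by a constant, and use Lemma III.3. ∎

Next we compare the two meanings of "minimal": being shortest, as in [1], and being computable from all the others, as in [3]. Let $\sigma(\varepsilon)$ be the least length of an $\varepsilon$-sufficient statistic.

**Corollary IV.7.** *Suppose $\sigma(\varepsilon)\le n$, and let $\eta=C\sqrt{n\varepsilon}$. If $s_0$ is a shortest $\varepsilon$-sufficient statistic, then every $\varepsilon$-sufficient $s$ satisfies*
$$K(s_0\mid s)\le\sigma(\varepsilon)-\sigma(\eta)+O(\eta).$$

*Proof.* Let $u$ be $(\varepsilon,\eta)$-minimal. Then $l(u)\ge\sigma(\eta)$, and
$$K(s_0\mid u)=K(s_0,u)-K(u)+O(\log n)\le\sigma(\varepsilon)+\eta-\sigma(\eta)+O(\log n).$$
Add $K(u\mid s)\le\eta$. ∎

Thus, wherever the least length is insensitive to the tolerance, a shortest sufficient statistic is essentially unique and is contained in every other one.

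Finally, one statistic can serve many parameters. Let $\Theta$ be any nonempty set of strings and infinite sequences, with no computability assumption. Call a statistic *$\varepsilon$-sufficient for $\Theta$* if it is $\varepsilon$-sufficient in $x$ for each $\theta\in\Theta$.

**Corollary IV.8.** *Suppose some statistic of length at most $n$ is $\varepsilon$-sufficient for $\Theta$, and put $\Delta=n^{3/4}\varepsilon^{1/4}$. Then some statistic $u$ is $O(\Delta)$-sufficient for $\Theta$ and satisfies $K(u\mid s)=O(\Delta)$ for every $s$ that is $\varepsilon$-sufficient for $\Theta$.*

*Proof.* For each $\theta\in\Theta$ take a statistic $u_\theta$ from Theorem IV.1. Put $k=\lceil(n/\varepsilon)^{1/4}\rceil$. Start with the empty tuple $a_0$, and let $a_{j+1}=(a_j,u_\theta)$, where $\theta$ is chosen to maximize the complexity of this pair.

For $j\le k$ and every $s$ that is $\varepsilon$-sufficient for $\Theta$, we have $K(a_j\mid s)=O(k\sqrt{n\varepsilon})=O(\Delta)$. In particular, $K(a_j)=O(n)$ and $K(a_j\mid x)=O(\Delta)$. So for some $j<k$,
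$$K(a_{j+1})-K(a_j)\le O(n/k)=O(\Delta).$$
By the maximal choice and (II.2), $K(u_\theta\mid a_j)=O(\Delta)$ for every $\theta\in\Theta$. Then (II.3), (II.4), and Lemma III.2 give
$$I(\theta:a_j)\ge I(\theta:u_\theta)-O(\Delta)\ge I(\theta:x)-O(\Delta).$$
By Lemma III.2 again, $u=a_j^*$ has the required properties. ∎

## V. Sharp Bound on the Accuracy

The square root in Theorem IV.1 is necessary, already for short data and short parameters.

**Theorem V.1.** *There is a constant $c_0$ such that, for all integers $n\ge2$ and $\varepsilon$ with $c_0\log n\le\varepsilon\le n/4$, there are strings $x,\theta$ of length at most $n$ with the following property. An $\varepsilon$-sufficient statistic of length at most $n$ exists, but no statistic is $(\varepsilon,\sqrt{n\varepsilon}/24)$-minimal.*

*Proof.* The data will consist of $r$ blocks. Half of each block is irrelevant, and it takes $e$ bits to say which half. Discarding one irrelevant half is cheap, but a minimal statistic would have to discard all of them.

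Put
$$e=\lfloor\varepsilon/2\rfloor,\qquad r=\big\lfloor\sqrt{n/(4\varepsilon)}\big\rfloor,\qquad L=3re.$$
Then $2rL\le3n/4$ and $re/2\ge\sqrt{n\varepsilon}/24$. Let $F$ be the field with $2^L$ elements, and let $J$ consist of its first $2^e$ elements. Choose
$$x=((\alpha_1,\beta_1),\dots,(\alpha_r,\beta_r))\in F^{2r},\qquad j=(j_1,\dots,j_r)\in J^r$$
with $K(x,j)\ge2rL+re$. Define
$$\theta=(j,\ \alpha_1+j_1\beta_1,\ \dots,\ \alpha_r+j_r\beta_r).$$

For $c\in J$, let $x^{i,c}$ be $x$ with its $i$th pair replaced by the single element $\alpha_i+c\beta_i$. Put $s_i=(x^{i,j_i})^*$. Up to $O(\log n)$ terms,
$$K(s_i\mid x)\le e,\qquad K(x\mid s_i)\le L+e,\qquad K(s_i,\theta)\le(2r-1)L+re.$$
The last inequality and the choice of $(x,j)$ give $K(x\mid s_i,\theta)\ge L-O(\log n)$. So, for large $c_0$, every $s_i$ is $\varepsilon$-sufficient and has length at most $n$.

Suppose that $u$ is $(\varepsilon,\eta)$-minimal with $\eta\le re/2$. Sufficiency and (II.2) give
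$$K(\theta\mid u)\le K(\theta\mid x,u)+\eta+O(\log n)\le re+\eta+O(\log n).$$
Let $\eta'=\max_iK(u\mid x^{i,j_i})$. By minimality, $\eta'\le\eta+O(\log n)$.

We claim that $j_i$ is the only $c\in J$ with $K(u\mid x^{i,c})\le\eta'$. Suppose that $c\ne j_i$ is another. Describe $x^{i,c}$ and $c$, then $u$, and then $\theta$. This supplies $j$ and two independent linear equations for $(\alpha_i,\beta_i)$, so it determines $(x,j)$. Hence
$$2rL+re\le(2r-1)L+e+\eta+(re+\eta)+O(\log n).$$
This implies $3re=L\le2re+O(\log n)$, which is false for large $c_0$.

By the claim, given $x,u,\eta'$ and the size parameters, we can find every $j_i$ by enumerating upper bounds on complexity. Therefore
$$re-O(\log n)\le K(j\mid x)\le K(u\mid x)+O(\log n)\le re/2+O(\log n).$$
For large $c_0$ this is a contradiction. ∎

## VI. Algorithmic Versus Probabilistic

In [1], probabilistic sufficiency was matched with algorithmic $\theta$-sufficiency. We extend this correspondence to minimality for repeated experiments.

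Fix finite alphabets $A,B$ and a rational-valued probability mass function $p$ on $A\times B$ with positive marginals. The first coordinate is the parameter and the second is the observation. For $N\ge2$, $\theta\in A^N$, and $x\in B^N$, put $p(\theta,x)=\prod_ip(\theta_i,x_i)$. The classical minimal sufficient statistic of this experiment is the sequence of posterior distributions
$$\tau=\big(p(\cdot\mid x_1),\dots,p(\cdot\mid x_N)\big).$$
It is a string over an alphabet of at most $|B|$ letters. In this section the constants may depend on $p$.

**Theorem VI.1.** *Let $\log N\le\varepsilon\le\eta\le N$, with $\varepsilon,\eta$ integers. With $p$-probability at least $1-2^{-\varepsilon}$, the statistic $\tau^*$ is $O(\varepsilon)$-sufficient for $\theta$ in $x$, and every $\eta$-sufficient statistic $s$ satisfies*
$$K(\tau\mid s)=O(\eta\log N).$$

*Proof.* By the Kraft inequality, with the stated probability,
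$$K(\theta,x)\ge-\log p(\theta,x)-\varepsilon.\tag{VI.1}$$
Assume this. We have the factorization $p(\theta,x)=p(\theta,\tau)p(x\mid\tau)$. Shannon–Fano coding bounds $K(\theta,\tau)$ and $K(x\mid\tau)$ by the negative logarithms of the two factors, up to $O(\log N)$. Hence
$$K(x\mid\tau,\theta)\ge K(\theta,x)-K(\theta,\tau)-O(1)\ge K(x\mid\tau)-O(\varepsilon).$$
Since $K(\tau^*\mid x)=O(\log N)$, the statistic $\tau^*$ is $O(\varepsilon)$-sufficient.

For a sequence $\tau'$ of posteriors, let $P_{\tau'}$ be their product distribution on $A^N$. Put $k=\lceil-\log P_\tau(\theta)\rceil$, so that $k=O(N)$. Coding and (VI.1) give $K(\theta\mid x)=k+O(\varepsilon)$. If $s$ is $\eta$-sufficient, then by (II.2) both $K(\theta\mid s)$ and $K(\theta\mid x,s)$ equal $k+O(\eta)$. Define
$$E=\{\theta'\in A^N:K(\theta'\mid s)\le K(\theta\mid s)\},$$
$$Q(\tau')=\{\theta'\in E:P_{\tau'}(\theta')\ge2^{-k}\}.$$
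The set $Q(\tau)$ contains $\theta$ and is enumerable from $(x,s)$ with $O(\log N)$ extra bits. By Lemma II.2 there is an integer constant $c$ such that
$$|E|\le2^{k+c\eta},\qquad|Q(\tau)|\ge2^{k-c\eta}.$$
Call $\tau'$ a *candidate* if $|Q(\tau')|\ge2^{k-c\eta}$. The candidates include $\tau$ and are enumerable from $s$ with $O(\log N)$ extra bits. It remains to count them.

Choose $0<\beta<1$ such that $\sum_a\sqrt{\pi(a)\pi'(a)}\le\beta$ for all distinct single-letter posteriors $\pi,\pi'$. If $\tau'$ and $\tau''$ differ in at least $m$ positions, then
$$|Q(\tau')\cap Q(\tau'')|\le2^k\sum_{\theta'}\sqrt{P_{\tau'}(\theta')P_{\tau''}(\theta')}\le2^k\beta^m.$$
Take $m=O(\eta)$ with $\beta^m\le2^{-3c\eta-2}$. Suppose there were $M=2^{2c\eta+1}$ candidates at pairwise Hamming distance at least $m$. The union of their sets $Q(\tau')$ would have at least
$$M2^{k-c\eta}-\tfrac12M^22^{k-3c\eta-2}>2^{k+c\eta}$$
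elements, which is more than $E$ has. So fewer than $M$ Hamming balls of radius $m$ cover the candidates. Their number is therefore $2^{O(\eta\log N)}$. ∎

**Remark VI.2.** Take $\varepsilon$ of order $\log N$, and let $u$ be any statistic supplied by Theorem IV.1 at a level where $\tau^*$ is sufficient. With probability at least $1-1/N$,
$$K(u\mid\tau)=O\big(\sqrt{N\log N}\big),\qquad K(\tau\mid u)=O\big(\sqrt N\log^{3/2}N\big).$$
The definition of $u$ makes no reference to $p$. Nevertheless it recovers the classical minimal sufficient statistic from the single pair $(\theta,x)$. ◇

## VII. Conclusion

Every data string has, for every parameter, a summary that keeps the relevant information and is contained in every other summary that does so. The worst-case accuracy is $\Theta(\sqrt{n\varepsilon})$, where $n$ bounds the length of a sufficient statistic and $\varepsilon$ is the tolerance. No distribution or stochasticity assumption is needed. The theorem is informative when the information $I(\theta:x)$ is large compared with this accuracy. It is an existence result and gives no algorithm for finding the statistic.

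Two questions remain. For a family of parameters, the optimal accuracy lies between the orders $\sqrt{n\varepsilon}$ and $n^{3/4}\varepsilon^{1/4}$, and we do not know where. For constant tolerance, Theorem IV.1 gives accuracy $O(\sqrt{n\log n})$, and we do not know whether the logarithm can be removed.
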